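# Finding the Terms: Proper Learning of Parity-DNF and Unions of Rectangles with Respect to the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson's Harmonic Sieve applies to two generalizations of DNF, unions of affine subspaces (parity-DNF) and unions of axis-parallel rectangles, but it never exhibits a subspace or a rectangle. We ask what it costs to exhibit them, using membership queries and the uniform distribution. For parity-DNF the cost is quasi-polynomial. We learn s-term targets by hypotheses of $O(s\log(1/\epsilon))$ terms in time $\mathrm{poly}(n)(s/\epsilon)^{O(\log(s/\epsilon))}$. Under the randomized Exponential Time Hypothesis the exponent is optimal up to a power of its logarithm, even if $\mathrm{poly}(n,s)/\epsilon^{0.99}$ terms are allowed. Under the same hypothesis, no polynomial-time algorithm learns unions of rectangles by unions of rectangles even to 51% accuracy. At inverse-polynomial error that problem is NP-hard. Both results for rectangles carry over to DNF with respect to product distributions.

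## 1 Introduction

Bob secretly picks s affine subspaces of $\mathbf F_2^n$ that together cover at least half of the space. Alice names points, and Bob tells her whether each lies in the union. With Jackson's Harmonic Sieve [14], Alice learns in polynomial time to predict almost all of his answers. Bob now asks her to show him a subspace. It need not be one of his: any affine subspace of measure $1/\mathrm{poly}(s)$ inside the union will do. Can she find one?

There is reason for hope. The Sieve works because some parity that is constant on a term correlates with the target, so it seems to be collecting pieces of terms. For majorities of parities it is even a proper learner, with hypotheses of size $O(s^2\log(1/\epsilon))$. But for the two geometric classes in [14], parity-DNF and the class UBOX of unions of rectangles in $\{0,\dots,b-1\}^n$, it returns a vote over Fourier basis functions. We have not seen it asked whether a comparably small union could be returned instead.

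We show that the pieces are indeed available, and that assembling them is hard.

- Parity-DNF is properly learnable in quasi-polynomial time (Theorem 5). We know of no earlier subexponential bound.
- Under the Exponential Time Hypothesis this is nearly optimal for hypotheses with $\mathrm{poly}(n,s)/\epsilon^{1-\Omega(1)}$ terms (Theorem 9). Alice needs quasi-polynomial time to find even one subspace (Corollary 10).
- Under the same hypothesis, no polynomial-time algorithm finds a union of rectangles that agrees with a UBOX target on 51% of the instances, even for $b\le\log s$ (Theorem 14). For large b, proper learning is NP-hard (Theorem 15). Neither conclusion restricts the size of the hypothesis.

The lower bounds hold even if the learner is handed a circuit for the target.

The closest earlier work concerns DNF. Alekhnovich *et al.* [1] proved that proper learning is NP-hard, Feldman [7] extended this to membership queries, and Koch, Strassle, and Tan [16] derived superpolynomial bounds from set cover. These reductions design the distribution to suit the instance. For the uniform distribution, Feldman excludes only hypotheses within a polylogarithmic factor of the optimal size. Parity-DNF has been studied as a circuit class [5], and minimizing it from a truth table is NP-hard [12], which does not exclude hypotheses of polynomial size. On the positive side, Verbeurgt [19] learns DNF properly by enumerating short terms, but there are exponentially many subspaces of codimension one. Decision trees are properly learnable in almost polynomial time [4]. Later query algorithms for rectangles [2] and for agnostic DNF learning [9] are improper.

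Our reductions face two difficulties. The uniform distribution cannot be concentrated on convenient instances. Also, since the learner may query anywhere, the target must be *exactly* a small union, and yet we must evaluate it without knowing its terms. We let each term encode a solution to a hitting set problem, and we declare the instances that are too irregular for this encoding to be positive. For parity-DNF the key step lets one linear equation select about $\log s$ elements of the solution, so that a term carries about $\log^2 s$ bits.

Section 2 gives definitions and Section 3 two tools. Section 4 treats parity-DNF, Section 5 rectangles, and Section 6 product distributions.

## 2 Definitions and notation

### 2.1 Functions and function classes

Boolean functions take values in $\{0,1\}$. Probabilities over instances are uniform unless stated otherwise, and $\log$ is base 2.

A *flat* is an affine subspace of $\mathbf F_2^n$. A *parity-DNF* is a union of flats, called its *terms*. A *rectangle* in $[b]^n$, where $[b]=\{0,\dots,b-1\}$, is a product of intervals. It *restricts* the coordinates whose interval is not all of $[b]$. The *size* of a union is its number of flats or rectangles.

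### 2.2 Learning models

A learner receives n, an upper bound s on the size of the target f, an accuracy $\epsilon\le 1/2$, the value b if relevant, and a membership oracle for f. With probability at least 2/3 it must output h with $\Pr[h\ne f]\le\epsilon$. It is *proper* if h is written as a union of the same kind as f.

By *ETH* we mean the randomized Exponential Time Hypothesis. By sparsification [13], it implies that no bounded-error algorithm decides satisfiability of N-clause 3CNF formulas in time $2^{o(N)}$.

All of our reductions use a learner in the same way. We build a target that we can evaluate, run the learner, and stop it if it exceeds its time bound. We check the form and size of its output and estimate the error by sampling. It therefore suffices to show that the target has size at most s on yes-instances, and that every admissible hypothesis has noticeably more than the permitted error on no-instances. Inputs to reductions are assumed sufficiently large.

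### 2.3 The Fourier transform

For a linear functional $\phi$ on $\mathbf F_2^n$, let $\chi_\phi(x)=(-1)^{\phi(x)}$ and $\hat g(\phi)=\mathbf E[g\chi_\phi]$. Let V be a flat, $x_0\in V$, and $\Phi$ the space of functionals constant on V. Every other character has mean zero on V, so

$$\mathbf E[g\mid V]=\sum_{\phi\in\Phi}\hat g(\phi)\chi_\phi(x_0).\tag{1}$$

## 3 Two tools

### 3.1 Finding large Fourier coefficients

**Lemma 1 (Goldreich and Levin [10]; Kushilevitz and Mansour [17])** *Given a membership oracle for a Boolean g, one can find in time $\mathrm{poly}(n,1/\theta)$ a set $\Lambda$ of $O(\theta^{-2})$ functionals that, with probability at least 0.9, contains every $\phi$ with $|\hat g(\phi)|\ge\theta$.*

### 3.2 Hitting sets

A *label cover* instance is a bipartite multigraph in which each edge carries a nonempty set of allowed pairs of labels for its ends.

**Lemma 2 (Bafna, Minzer, Vyas, and Yun [3])** *For every $\eta>0$ there is a polynomial-time reduction from N-clause 3CNF formulas to label cover instances with $N\log^{O(1)}N$ edges and $O(1)$ labels, the constants depending on $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise none satisfies more than an $\eta$ fraction.*

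A *hitting set* for a family $\mathcal S$ is a set meeting every member. We pass to hitting sets in the manner of Lund and Yannakakis [18]. We also split each label into two random shares, an idea taken from the use of zero knowledge by Feige and Kilian [6].

**Lemma 3** *For every integer $\Gamma\ge1$ there are constants $R\ge2$, D, c and a randomized polynomial-time reduction from an N-clause 3CNF formula $\psi$ to a family $\mathcal S$ of subsets of a set U with the following properties. The set U consists of m groups of 2R elements, where $N\le m\le N\log^cN$. Each member of $\mathcal S$ has between 2 and $t=4R$ elements, and each element is in at most D members. Moreover:*

*(a) If $\psi$ is satisfiable, there is a random hitting set H with two elements in each group, chosen independently for different groups, that contains each element with probability $1/R$.*

*(b) If $\psi$ is unsatisfiable, then with probability at least 0.95 every hitting set has more than $\Gamma m$ elements.*

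**Proof:** Put $\ell=(16\Gamma)^2$ and apply Lemma 2 with $\eta=1/(8\ell^2)$. Identify the labels with $\mathbf Z_R$, $R\geq 2$. By repeating edges, assume that there are $E\ge N$ of them. Replace each vertex by as many *clones* as its degree, giving $m=2E$ clones. A *random link* is obtained by choosing a uniform edge and a uniform clone of each end. It inherits the constraint of the edge, and each of its ends is uniform among the E clones on that side. Draw $16Rm$ independent links, and delete those that share an end with more than $6400R$ others.

The group of a clone v is $\{v\}\times\{1,2\}\times\mathbf Z_R$. A set H *offers* $\alpha_1+\alpha_2$ at v if it contains $(v,1,\alpha_1)$ and $(v,2,\alpha_2)$. It *satisfies* a link if it offers an allowed pair at the ends. For each surviving link, put into $\mathcal S$ every subset S of its two groups such that $U\setminus S$ does not satisfy the link.

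Then H is a hitting set exactly when it satisfies all surviving links. Removing one element from U leaves every label offered, so members have at least two elements. We may take $D=(6400R+1)2^{4R}$.

For (a), give each clone the label of its vertex in a satisfying labeling, and split that label into two summands uniformly at random.

For (b), fix H with $|H|\le\Gamma m$. Call a clone crowded if its group has more than $16\Gamma$ elements of H. At most $E/8$ clones are crowded, so a random link has a crowded end with probability at most 1/8. Every other clone is offered at most $\ell$ labels. Label each vertex with a random offered label, if any, of a random clone. The soundness of Lemma 2 then shows that a random link is satisfied and has no crowded end with probability at most $\eta\ell^2=1/8$.

Thus H satisfies a random link with probability at most 1/4. By Hoeffding's inequality it satisfies half of the drawn links with probability at most $e^{-2Rm}$, and there are at most $2^{2Rm}$ sets H. Finally, a link shares an end with at most 64R others on average, so it is deleted with probability at most 1/100. Half of the links are therefore deleted with probability at most 1/50. Outside these events, every such H fails a surviving link. □

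## 4 Properly learning parity-DNF

### 4.1 A quasi-polynomial algorithm

The large Fourier coefficients of a DNF nearly determine it [15, 8]. We need a version of this principle for single terms. Some equations of a term may have negligible coefficients, and Lemma 1 will miss them. It turns out that such equations can be dropped.

**Fact 4** *Let $g=1-f$, and let $\Lambda$ contain every $\phi$ with $|\hat g(\phi)|\ge\theta$. Every flat $V\subseteq f^{-1}(1)$ of codimension at most d lies in a flat $V'$ that is defined by at most d functionals from $\Lambda$ and has $\Pr[f=0\mid V']\le2^d\theta$.*

**Proof:** Take $x_0$ and $\Phi$ as in (1). Let $\Phi'$ be the span of $\Phi\cap\Lambda$, and let $V'$ consist of the points that agree with $x_0$ on $\Phi'$. A basis of $\Phi'$ can be chosen from $\Lambda$. Since $\mathbf E[g\mid V]=0$, two applications of (1) give

$$\mathbf E[g\mid V']=-\sum_{\phi\in\Phi\setminus\Phi'}\hat g(\phi)\chi_\phi(x_0)\le2^d\theta.\qquad\square$$

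It remains to choose among these flats, which we do greedily, as in [19].

**Theorem 5** *Parity-DNF is learnable with respect to uniform using membership queries in time $\mathrm{poly}(n)(s/\epsilon)^{O(\log(s/\epsilon))}$. The hypothesis is a parity-DNF with at most $T=\lceil s\ln(4/\epsilon)\rceil$ terms.*

**Proof:** Put $d=\lceil\log(4s/\epsilon)\rceil$, $\beta=\epsilon/(10T)$, and $\theta=\beta2^{-d}$. The algorithm has four steps.

1. Apply Lemma 1 to $1-f$. The *candidates* are the flats defined by at most d functionals from $\Lambda$. There are at most $(2|\Lambda|+1)^d$ of them.
2. Draw and label $O(Td\log(1/\theta)/\beta^2)$ uniform instances.
3. Discard each candidate whose false positives make up more than a $2\beta$ fraction of the sample.
4. For T rounds, select a remaining candidate, if any, that covers the most positive examples not yet covered. Output the union.

By Hoeffding's inequality and a union bound, with probability at least 0.9 the sample estimates the false positive and false negative probabilities of every union of at most T candidates to within $\beta$.

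Terms of f with codimension above d have total measure at most $\epsilon/4$. By Fact 4, each other term lies in a candidate that survives step 3. So at most s survivors cover all positive examples apart from an $\epsilon/4+\beta$ fraction of the sample. Each greedy round multiplies the excess of the uncovered fraction over this value by at most $1-1/s$. After T rounds the excess is at most $\epsilon/4$.

The output therefore has false negative probability at most $\epsilon/2+2\beta$ and false positive probability at most $(2T+1)\beta$. These sum to at most $\epsilon$. □

### 4.2 Selecting many elements with one equation

The expensive step above is the search through d-tuples of functionals. To show that some such search is needed, we represent each element e of a hitting set problem by a subspace $L_e$. An equation $\phi(x)=1$ excludes x from every $L_e$ on which $\phi$ vanishes, and we think of it as selecting those elements. We want one equation to be able to select any $\kappa$ elements, while d equations, with all their linear combinations, select only $O(d\kappa)$. The second requirement is a form of the subspace design property of Guruswami and Xing [11].

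**Lemma 6** *Fix $r\ge2$, and let $K=r\kappa$ and $k=4K$. Let each of $L_1,\dots,L_K\subseteq\mathbf F_2^k$ be spanned by r independent uniform vectors. With probability $1-o(1)$ as $\kappa\to\infty$:*

*(i) the sum of any $\kappa$ of the $L_e$ is direct;*

*(ii) for every d-dimensional space $\Phi$ of functionals, at most $12d\kappa$ of the $L_e$ are annihilated by some nonzero member of $\Phi$.*

**Proof:** The K vectors spanning $\kappa$ given subspaces are dependent with probability at most $2^{K-k}$. So (i) fails with probability at most $2^{-2K}$.

Part (ii) is trivial for $d=0$ and for $d>r/2$. Otherwise, for fixed $\Phi$, each $L_e$ is annihilated by some nonzero member with probability at most $2^{d-r}\le2^{-r/2}$, independently. A union bound over $\Phi$ and over sets of indices gives failure probability at most $2^{4dK}2^K2^{-6dK}\le2^{-dK}$. Now sum over d. □

### 4.3 The hard targets

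Fix an integer $B\ge1$ and apply Lemma 3 with $\Gamma=24B$. Apply Lemma 6 with $r=2R$ and $\kappa=\lfloor\sqrt{m/(4rt)}\rfloor$. We assume that both random constructions succeed.

Each element shares a member of $\mathcal S$ with fewer than tD others. So U can be colored with tD colors in such a way that no member repeats a color. Cut the color classes into *cells* of at most K elements, using as few cells as possible. Since $|U|/K=m/\kappa$, the number w of cells satisfies

$$tk\le m/\kappa\le w\le m/\kappa+tD\le2m/\kappa .$$

Both k and w are $\Theta(\sqrt m)$. Within each cell, assign distinct subspaces from Lemma 6 to the elements, and write $L_e$ for that of e.

An instance is $x=(x_1,\dots,x_w)\in(\mathbf F_2^k)^w$, so $n=wk$. An element e of cell i is *off* if $x_i\in L_e$. A cell is *marked* if it has an element that is off. Let $\tau=\lceil2(B+2)w/k\rceil$, which is $O(1)$, and define

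$$f(x)=0\iff\text{at most }\tau\text{ cells are marked and some }S\in\mathcal S\text{ is entirely off.}$$

This function can be evaluated in time $\mathrm{poly}(m)$. Cells are marked independently, each with probability at most $K2^{r-k}\le2^{-k/2}/w$. Hence $\Pr[f=1]\ge3/4$, and

$$\Pr[\text{more than }\tau\text{ cells are marked}]\le2^{-k\tau/2}\le2^{-(B+2)w}.\tag{2}$$

**Lemma 7** *If $\psi$ is satisfiable, then f is a union of at most $2^{13w}$ flats.*

**Proof:** For each choice of $\tau+1$ elements in distinct cells, take the flat on which all of them are off. These $\mathrm{poly}(m)$ flats cover exactly the instances with more than $\tau$ marked cells.

Classify the other positive instances by their set Z of off elements. By Lemma 6(i), a marked cell has exactly one off element unless $x_i=0$, in which case all its elements are off. So only $\mathrm{poly}(m)$ sets Z occur.

Fix one such Z. It contains no member of $\mathcal S$. Start with a hitting set of size 2m, remove Z, and add an element of $S\setminus Z$ for every S that meets Z. The result is a hitting set $H_Z$, disjoint from Z, of size at most $2m+D\tau K\le3m$. Divide it into nonempty *bundles*, each lying in one cell and having at most $\kappa$ elements. At most $w+3m/\kappa\le4w$ bundles are needed.

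Now form a random system of equations. Split each bundle into two parts by independent fair coins. For a part P in cell i, choose $\phi_P$ uniformly among the functionals vanishing on $\sum_{e\in P}L_e$, and impose $\phi_P(x_i)=1$. At any solution of the system no element of $H_Z$ is off, so $f=1$ there.

Let x have off set Z, and consider a bundle in cell i. If $x_i$ is outside the sum of the bundle's subspaces, it is outside the sum for each part. Otherwise it has a unique decomposition in that direct sum. The decomposition has at least two nonzero components, because no element of the bundle is off. With probability at least 1/2 each part receives one of them, and again $x_i$ is outside the sum for each part. Given this, the two equations hold with probability 1/4.

So x solves the system with probability at least $8^{-4w}$. By a union bound over the $2^n$ instances, some $n2^{12w}$ systems cover all instances with off set Z. In total we have used $\mathrm{poly}(m)2^{12w}\le2^{13w}$ flats. □

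Conversely, a large flat on which f is nearly always 1 yields a small hitting set. This is so even if its equations mix many cells.

**Lemma 8** *If $\psi$ is unsatisfiable, every flat V of codimension at most Bw has $\Pr[f=0\mid V]\ge2^{-w-1}$.*

**Proof:** Let $\Phi$ be the space of functionals constant on V, and write its members by cells as $(\phi_1,\dots,\phi_w)$. Put

$$\Phi_i=\{\phi_i:\phi\in\Phi,\ \phi_1=\dots=\phi_{i-1}=0\}.$$

Then $\sum_i\dim\Phi_i=\dim\Phi\le Bw$. Let H consist of the elements e such that a nonzero member of $\Phi_i$ vanishes on $L_e$, where i is the cell of e. By Lemma 6(ii), $|H|\le12\kappa Bw\le24Bm$. So some $S\in\mathcal S$ misses H.

Let $O_S$ be the linear subspace on which S is entirely off. The elements of S lie in distinct cells, so $O_S$ is a product. Its factor is $L_e$ in the cell of each $e\in S$, and $\mathbf F_2^k$ in every other cell.

If V were disjoint from $O_S$, some nonzero $\phi\in\Phi$ would vanish on $O_S$. The first nonzero component of $\phi$ would lie in the cell of some $e\in S$ and would vanish on $L_e$. This would put e in H, which is impossible.

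Thus $V\cap O_S$ is a flat occupying at least a $2^{-tk}\ge2^{-w}$ fraction of V. Its measure is at least $2^{-(B+1)w}$. By (2), at most half of its points have more than $\tau$ marked cells, and $f=0$ on the rest. □

### 4.4 The lower bound

**Theorem 9** *Assume ETH, and write $M=ns/\epsilon$. For every integer $C\ge1$ there is a constant a such that no membership-query algorithm running in time*

$$M^{\log M/(\log\log M)^a}$$

*learns parity-DNF with respect to uniform by parity-DNF hypotheses of at most $(ns)^C/\epsilon^{1-1/C}$ terms.*

**Proof:** Use the construction with $B=C(14C+2)$, and take $s=2^{13w}$ and $\epsilon=2^{-Bw}$. If $\psi$ is satisfiable, Lemma 7 shows that f is a legal target. Since $ns\le2^{14w}$, an admissible hypothesis h has at most $T=2^{(B-2)w}$ terms.

Suppose that $\psi$ is unsatisfiable and that h has error below $2\epsilon$. Then $\Pr[h=1]\ge1/2$, so h has a term of measure at least $1/(2T)\ge2^{-Bw}$. By Lemma 8 this term alone causes error at least $2^{-w-2}/T\ge2\epsilon$, a contradiction.

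The learner therefore decides satisfiability. As $\log M=\Theta(\sqrt m)$, it runs in time $2^{O(m/\log^am)}$, which is $2^{o(N)}$ for $a=c+1$. Answering queries and estimating the error multiply this by at most $2^{O(w)}=2^{o(N)}$. □

We can now answer the opening question.

**Corollary 10** *Assume ETH. For every integer $C\ge2$ there is a constant a such that the following cannot be done in time $(ns)^{\log(ns)/(\log\log(ns))^a}$: given a membership oracle for a union of at most s flats that has measure at least 1/2, find a flat of measure at least $s^{-C}$ inside it.*

**Proof:** Take $B=13C$ and $s=2^{13w}$. If $\psi$ is unsatisfiable, Lemma 8 shows that $O(2^w)$ random points of the returned flat will, with high probability, include a negative one. The running time is bounded as before. □

## 5 Properly learning unions of rectangles

For rectangles we can remove the restriction on hypothesis size and raise the error almost to 1/2. The condition $y_e\ge1$ costs only a factor $1-1/b$ in measure, so a rectangle of measure $1/s$ can select about $b\log s$ elements. We arrange that a union of rectangles that fail to select hitting sets covers far more negative instances than positive ones. An OR of many copies then turns this relative error into absolute error.

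### 5.1 The hard targets

Fix an integer $C\ge1$ and apply Lemma 3 with $\Gamma=10C+1$, assuming again that it succeeds. Let b be any integer with $\log^{c+3}m\le b\le m^{1/(3t)}$, and put $j=\lceil m/b^{3/2}\rceil$. Then

$$j\ge\sqrt m,\qquad m/b^2=o(j),\qquad j\log m=o(m/b).$$

Divide U into *blocks* with between $jb$ and $2jb$ elements each. For $y\in[b]^U$, an element e is now *off* if $y_e=0$. Call y *free* if no member of $\mathcal S$ is entirely off. Call it *irregular* if either of the following holds:

- some block X has more than $2|X|/b$ off elements;
- at least j groups have two or more off elements.

Let $g(y)=1$ if y is free or irregular, and let $\mu=\Pr[g=1]$.

By Harris's inequality, y is free with probability at least $(1-b^{-2})^{|\mathcal S|}=e^{-o(j)}$. By the Chernoff bound and a union bound, it is irregular with probability at most

$$|U|e^{-j/3}+\binom mj(2R^2/b^2)^j=e^{-\Omega(j)}.$$

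Hence $\mu\ge e^{-o(j)}$, and the irregular points have measure $o(\mu)$.

From $2^j$ samples we obtain, with probability $1-o(1)$, an estimate $\mu'=(1\pm o(1))\mu$. Let $q=\lceil(\ln2)/\mu'\rceil\le2^j$. The target is an OR over q disjoint copies of the variables:

$$f(y^1,\dots,y^q)=g(y^1)\vee\dots\vee g(y^q).$$

It has $n=q|U|=2^{o(m/b)}$ coordinates and can be evaluated in time $\mathrm{poly}(n)$.

**Lemma 11** *If $\psi$ is satisfiable, then f is a union of at most $s=\lceil2^{9m/b}\rceil$ rectangles.*

**Proof:** Irregularity is witnessed by $O(j)$ zero coordinates. So the irregular points are a union of $2^{O(j\log m)}$ rectangles.

Let y be free and not irregular. Its set Z of off elements has size at most $2|U|/b=4Rm/b$. Let Y be the union of the groups containing two or more elements of Z. Form Q by choosing an element of $S\setminus Z$ for each $S\in\mathcal S$ that meets Y. Both sets have size $O(j)$, so only $2^{O(j\log m)}$ pairs $(Y,Q)$ occur.

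Draw H as in Lemma 3(a). Then $(H\setminus Y)\cup Q$ is a hitting set, so the rectangle requiring these coordinates to be nonzero contains only free points. It contains y if H avoids $Z\setminus Y$. The elements of $Z\setminus Y$ lie in distinct groups, so this has probability at least $(1-1/R)^{4Rm/b}\ge2^{-8m/b}$.

By a union bound over $[b]^U$, some $\mathrm{poly}(m)2^{8m/b}$ such rectangles cover all points with a given pair $(Y,Q)$. Summing over the pairs and the q copies gives $2^{(8+o(1))m/b}$ rectangles. □

### 5.2 No small union is a weak approximator

In this subsection $\psi$ is unsatisfiable. Call a rectangle *short* if it restricts at most $W=10Cm$ coordinates.

**Fact 12** *If $A\subseteq[b]^U$ is a union of short rectangles, then $\Pr[y\in A\text{ and }y\text{ is free}]\le O(m^{-4/3})\Pr[y\in A]$.*

**Proof:** For each free $y\in A$, choose a short rectangle of A containing it. At least m members of $\mathcal S$ avoid its restricted coordinates, since otherwise we could extend those coordinates to a hitting set of size at most $\Gamma m$. For each pair of these members, set their coordinates to zero. The resulting point $y'$ is still in A.

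Since y was free, every member that is entirely off in $y'$ contains a changed coordinate. So there are at most $2tD$ such members. A given $y'$ therefore arises from at most $(2tD)^2$ pairs, and from at most $b^{2t}\le m^{2/3}$ points y for each pair. Thus $\binom m2$ times the number of free points of A is at most $(2tD)^2m^{2/3}|A|$. □

Taking A to be the whole space shows that $\mu\to0$. Hence $q\mu\to\ln2$ and $\Pr[f=0]\to1/2$.

**Lemma 13** *Every union h of at most $2^{10Cm/b}$ rectangles has $\Pr[h\ne f]\ge1/2-o(1)$.*

**Proof:** A rectangle that is not short has measure at most $e^{-10Cm/b}$. Removing all of these changes h on a set of measure $o(1)$, so assume there are none.

We first show that planting a positive copy rarely switches h on. Let x be a uniform instance and i a uniform copy. Obtain $x^+$ by replacing copy i with a uniform point of $g^{-1}(1)$. Given the contents of the other copies, let $\nu_i$ be the probability that $h=1$ when copy i is uniform, and $\sigma_i$ the probability when it is uniform in $g^{-1}(1)$. By Fact 12 and the bound on irregular points,

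$$\sigma_i\le O(m^{-4/3})\,\nu_i/\mu+o(1).$$

The quantity $\mathbf E[\nu_i(1-\nu_i)]$ is the probability that $h(x)=1$ and that resampling copy i makes h zero. A short rectangle containing x involves at most W copies, so these probabilities sum to at most W. Therefore

$$\Delta:=\Pr[h(x)=0,\ h(x^+)=1]=\frac1q\sum_i\mathbf E[(1-\nu_i)\sigma_i]\le\frac{O(m^{-4/3})\,W}{q\mu}+o(1)=o(1).$$

Let the *level* of x be the number of copies on which $g=1$, and let $h_\ell$ be the mean of h on level $\ell$. Condition on the event that x has level $\ell$ and that $g=0$ on copy i. Then x is uniform on level $\ell$ and $x^+$ is uniform on level $\ell+1$. For fixed $\ell$, the probability of this event tends to $(\ln2)^\ell/(2\,\ell!)>0$. Hence $h_{\ell+1}\le h_\ell+O(\Delta)$ for each fixed $\ell$.

For every L, the level exceeds L with probability at most $1/L$. Letting L grow slowly gives $\mathbf E[h\mid f=1]\le h_0+o(1)$, uniformly in h. The error of h is therefore

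$$\Pr[f=0]\,h_0+\Pr[f=1]\,(1-\mathbf E[h\mid f=1])\ge1/2-o(1).\qquad\square$$

### 5.3 Main result

**Theorem 14** *Assume ETH. For every integer $C\ge1$ and every $\gamma>0$ there is a constant a such that no membership-query algorithm running in time*

$$(nsb)^{\,C+b/(\log\log s)^a}$$

*learns UBOX with respect to uniform, to error $1/2-\gamma$, by unions of at most $(nsb)^C$ rectangles. This holds even for $b\le\log s$. In particular, no polynomial-time proper learner achieves error $1/2-\gamma$.*

**Proof:** For the targets above, $b\le\log s$, $nsb\le2^{10m/b}$, and $\log\log s=\Theta(\log m)$. By Lemmas 11 and 13 the learner decides satisfiability. With $a=c+1$, the total time is $2^{O(m/b+m/\log^{c+1}m)}=2^{o(N)}$. For the last statement, note that the size of a hypothesis is at most the running time. □

Jackson's algorithm for UBOX has exponent $O(b\log\log b)$ [14, Corollary 17]. Since we may take b to be a fixed power of $\log s$, an exponent $b^{1-o(1)}$ is unavoidable if the answer is to be a polynomial-size union of rectangles.

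### 5.4 NP-hardness for large b

At inverse-polynomial error a weaker assumption suffices. We adapt the graph product of Alekhnovich *et al.* [1] to the uniform distribution. We use the theorem of Feige and Kilian [6] that, for every $\delta>0$, it is NP-hard under randomized reductions to distinguish v-vertex graphs of chromatic number at most $v^\delta$ from those of independence number at most $v^\delta$.

**Theorem 15** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, UBOX is not properly learnable with respect to uniform using membership queries in time $\mathrm{poly}(n,s,b,1/\epsilon)$.*

**Proof:** Suppose the time is at most $(nsb/\epsilon)^C$ for an integer C. Let $\lambda=11C+2$ and $\delta=1/\lambda$. Given a graph, take $b=v$ and one coordinate $(i,u)$ for each $i\le\lambda$ and each vertex u. Let $Z_i=\{u:x_{i,u}=0\}$. Set $f(x)=0$ exactly when every $Z_i$ is empty, a single vertex, or an edge, and at least one is an edge. Run the learner with $s=v^4$ and $\epsilon=v^{-4}$. It outputs at most $v^{11C}$ rectangles.

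Suppose the graph has a coloring with at most $v^\delta$ colors. The instances in which some $Z_i$ contains a nonadjacent pair or a triple form a union of $O(v^3)$ rectangles. For each choice of $\lambda$ color classes, add the rectangle requiring every $Z_i$ to lie in the ith class. There are at most v of these. Together these rectangles cover exactly $f^{-1}(1)$, so f has size at most s.

Suppose instead that the independence number is at most $v^\delta$, and that h has error at most $2\epsilon$. Let P be the set of instances with $|Z_i|=1$ for all i. It consists of positive instances and has measure at least $e^{-\lambda}$.

For a rectangle $\rho$, let $I_i$ be the set of vertices occurring as $Z_i$ at points of $\rho\cap P$. If every $I_i$ is independent, then $\rho\cap P$ has measure at most $(v^\delta/v)^\lambda=v^{-11C-1}$. So a part of P of measure at least $e^{-\lambda}/2$ is covered by rectangles of h for which some $I_i$ contains an edge.

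Take x in this part, with such a rectangle $\rho$, an edge $\{u',u''\}\subseteq I_i$, and $Z_i=\{u\}$. Set coordinates $(i,u')$ and $(i,u'')$ to zero. If u is not on the edge, also give $(i,u)$ a nonzero value allowed by $\rho$; one exists because $u'\in I_i$. The new point lies in $\rho$ and is negative. It determines i and the edge, so it arises from at most $vb^2=v^3$ points x. The error of h is thus at least $e^{-\lambda}/(2v^3)>2\epsilon$, a contradiction. □

## 6 Learning DNF with respect to product distributions

The Sieve learns DNF with respect to product distributions whose biases are bounded away from 0 and 1 [14, Theorem 19]. If the biases may approach zero slowly, proper learning is hard even at constant error.

**Corollary 16** *Assume ETH, and fix $\gamma>0$. No polynomial-time membership-query algorithm learns s-term DNF by DNF, to error $1/2-\gamma$, with respect to every given product distribution with biases in $[1/\log s,\,1-1/\log s]$. For arbitrary given product distributions, proper learning in time $\mathrm{poly}(n,s,1/\epsilon)$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

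**Proof:** The targets of Section 5 depend only on the bits recording which coordinates are zero. These bits are independent with bias $1/b$, and $b\le s$ in both constructions. Every rectangle used to represent a target is a conjunction of these bits and their negations. Conversely, a DNF over the bits is a union of equally many rectangles, with the same error. So the proofs of Theorems 14 and 15 apply. □

## 7 Further work

Theorem 9, unlike the results for rectangles, needs the number of terms to grow more slowly than $1/\epsilon$. With more terms, each could contain many negative instances while all of these errors fell in one small set. We have not ruled this out. Can the restriction be removed, and is parity-DNF hard to learn properly at constant error?

The power of $\log\log M$ separating Theorems 5 and 9 comes entirely from the size of the instances in Lemma 2. Label cover instances of linear size would close the gap. Is there a direct reduction that does so?
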